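# The Best Possible PAC-Bayes Certificate for Adversarial Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

PAC-Bayes bounds combined with randomized smoothing certify the adversarial risk of a stochastic network from its training data. We ask how small this certificate can be on a given sample when the architecture, the rotation-invariant prior and the posterior are all chosen optimally. In high dimension, at a fixed noise level, we answer the question for every sample. The optimum is obtained by shrinking the inputs with a linear map $M^{1/2}$, paying $-\frac d2\ln\det(I-M)$ nats, and using the best smoothed classifier for the shrunken inputs at no further cost. No architecture does better, and one data-free prior attains this value on all samples. The lower bound extends to arbitrary priors for all but an exponentially small fraction of rotations of the data. For the exact adversarial loss, we determine the smallest KL divergence up to logarithmic factors and small changes in radius and error, again for every sample.

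## 1 INTRODUCTION

Mustafa et al. (2024) computed non-vacuous bounds on the adversarial risk of stochastic neural networks. Their certificate has two inputs: the fraction of training examples that randomized smoothing fails to certify, and the Kullback-Leibler (KL) divergence from posterior to prior. Two of their observations suggest that robustness is expensive in the second input. Gaussian weight noise increases the adversarial hinge loss of a linear model, and on CIFAR-10 they obtained useful certificates only with a prior learned from data.

These observations concern particular models. A different architecture might absorb weight noise better, and a non-Gaussian posterior might be far cheaper. We therefore ask: *given the training sample, what is the smallest certificate that any stochastic network can have?*

Some restriction is needed, since a prior could happen to sit on a perfect classifier. We require the prior to have no preferred input direction. We then prove that, for $n=O(d)$ examples in dimension $d$, the optimal certificate is asymptotically

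$$\inf_{0\preceq M\prec I}\mathrm{KL}^{-1}\Big(\text{best certified error on }(M^{1/2}x_i,y_i)_{i\le n},\ -\frac d{2n}\ln\det(I-M)\Big).$$

The formula contains no reference to a network. It follows from a structural result: after smoothing, every posterior behaves like a random linear contraction followed by a classifier, and its KL divergence is at least the cost of that contraction.

We also ask what changes if smoothing is replaced by an exact verifier. Distances to subspaces then become usable features. Up to logarithmic factors, we show that they are the only new ones.

## 2 RELATED WORK

**PAC-Bayes Certificates** Dziugaite and Roy (2017) and Pérez-Ortiz et al. (2021) optimized PAC-Bayes bounds over Gaussian posteriors. Adversarial versions are due to Viallard et al. (2021), Xiao et al. (2023) and Mustafa et al. (2024), the last building on Cohen et al. (2019). These works give upper bounds for chosen models. Without an adversary, a large margin yields a dimension-free KL term under an isotropic prior (Langford and Shawe-Taylor, 2002).

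**Limits Of Information-Based Bounds** Livni and Moran (2020), Livni (2023) and Haghifam et al. (2023) constructed learnable problems on which such bounds fail. Dziugaite et al. (2021) showed that data-dependent priors can be necessary. Closest to our setting, Ghazi et al. (2021) proved that learning halfspaces both privately and robustly needs a dimension-dependent sample size, although either requirement alone does not. These results exhibit hard instances, whereas we compute the optimum on each instance.

**Laws Of Robustness** Bubeck and Sellke (2021) showed that smoothly fitting noisy labels on isoperimetric inputs needs about $nd$ parameters, and von Berg et al. (2026) extended this to discontinuous classifiers. Kim et al. (2025) bounded the size of ReLU networks that robustly memorize worst-case separated data. Our results assume neither isoperimetry nor label noise.

**Techniques** Averaging over rotations is a standard route to lower bounds (Ng, 2004). Our linearization argument adapts the pinning method of Montanari (2008) and Raghavendra and Tan (2012). The log-determinant is familiar from Gaussian rate-distortion theory and from metric learning (Davis et al., 2007). Theorem 2 uses a reflection argument of Schechtman (2006) and a vertex-cover rounding in the manner of Hochbaum (1983). Conflict graphs of this kind appear in Bhagoji et al. (2019).

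## 3 OPTIMAL CERTIFICATES IN AN ADVERSARIAL SETTING

Section 3.1 fixes notation. Section 3.2 treats the smoothing certificate, and Section 3.3 the exact adversarial loss. Full proofs are in Appendix A. Standard facts, labelled (B1) to (B5), are in Appendix B.

### 3.1 Problem Setting

A sample $S=(x_i,y_i)_{i\in[n]}$ has inputs in the unit ball of $\mathbb R^d$ and labels in $[K]$, with $K\ge2$. For a matrix $A$, let $AS=(Ax_i,y_i)_{i\in[n]}$. An *architecture* is any Borel map $h:\mathcal W\times\mathbb R^d\to[K]$, where $\mathcal W$ is a standard Borel space.

**Definition 1** (Isotropic Prior)**.** A prior $Q^0$ on $\mathcal W$ is *isotropic* if it is invariant under a measurable action $W\mapsto WU$ of the orthogonal group $O(d)$ that satisfies $h(WU;x)=h(W;Ux)$.

For example, take a fully connected first layer with i.i.d. centered Gaussian weights, independent of the other parameters. The later layers and their prior can be arbitrary.

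Fix a noise level $\sigma>0$. For a classifier $h$, let $p_h(x)$ have entries $p_{h,c}(x)=\Pr(h(x+\sigma g)=c)$, where $g\sim\mathcal N(0,I)$. We write $p_W$ for $p_{h(W;\cdot)}$. With $\Phi$ the standard normal distribution function, put

$$\psi_R(u)=\Phi\big(\Phi^{-1}(u)+2R/\sigma\big),\qquad \mathcal C_{R,y}=\{p\text{ in the simplex}:p_y\ge\psi_R(p_c)\text{ for all }c\ne y\}.$$

The robust loss is $\tilde\ell_R(x,y,h)=\mathbb I(p_h(x)\notin\mathcal C_{R,y})$. This is the loss of Mustafa et al. (2024) with exact class probabilities. Let $\widehat L(Q,S,\ell)$ be the mean of a loss $\ell$ over $S$ and $W\sim Q$. Their Theorem 1 bounds the adversarial risk of the smoothed network, with confidence $1-\delta$, by

$$\mathrm{Cert}_R(Q,Q^0,S)=\mathrm{KL}^{-1}\Big(\widehat L(Q,S,\tilde\ell_R),\frac{\mathrm{KL}(Q\|Q^0)+\ln(2\sqrt n/\delta)}n\Big).$$

Here $\mathrm{KL}^{-1}(q,c)$ is the largest $p$ for which the Bernoulli divergence $\mathrm{KL}(q,p)$ is at most $c$. We write $\mathsf I$ for mutual information and $P_E$ for the orthogonal projection onto a subspace $E$.

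### 3.2 An Exact Formula For Smoothed Networks

**Definition 2.** Let $\mathrm{Opt}_R(S)$ be the smallest mean of $\tilde\ell_R$ on $S$ over all Borel classifiers. Let $\Gamma(M)=-\frac12\ln\det(I-M)$, and define

$$B_R(S)=\inf_{0\preceq M\prec I}\mathrm{KL}^{-1}\Big(\mathrm{Opt}_R(M^{1/2}S),\ \frac dn\,\Gamma(M)\Big).$$

**Theorem 1** (Main Result)**.** *Fix $K,\sigma,\delta,R,\alpha$ and $0<\eta<\min(R,1)$. There are $n_0$ and $c>0$ such that the following hold whenever $n_0\le n\le\alpha d$.*

*(a) Every sample, architecture, isotropic prior and posterior satisfy*
$$\mathrm{Cert}_R(Q,Q^0,S)\ge B_{R-\eta}(S)-\eta.$$

*(b) There is one architecture with one isotropic prior $Q^0$ such that every sample has a posterior $Q$ with*
$$\mathrm{Cert}_R(Q,Q^0,S)\le B_{R+\eta}(S)+\eta.$$

*(c) For every sample, architecture and prior, isotropic or not, and every measurable family of posteriors $(Q_U)_{U\in O(d)}$,*
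$$\mathrm{Cert}_R(Q_U,Q^0,US)\ge B_{R-\eta}(S)-\eta$$
*outside a set of $U$ of Haar measure at most $e^{-cn}$.*

Since $B_R$ is monotone in $R$, parts (a) and (b) give an exact limit. Take any sequence of samples with $n\to\infty$ and $n=O(d)$ along which $B_R$ converges for every $R$. Then the optimal certificate has the same limit at all but countably many $R$. The samples need not lie near a low-dimensional subspace.

The network in (b) is a linear layer of bounded width followed by one of finitely many fixed classifiers. On that layer, both prior and posterior are Gaussian with independent entries. Part (c) covers convolutional networks and priors centered at an initialization.

The main step is the following non-asymptotic statement.

**Proposition 1** (Linearization)**.** *Let $U$ be Haar distributed on $O(d)$, and let $W$ be a random parameter with $\mathsf I(W;U)\le D$. Let $T\ge4/\sigma^2$ be an integer with*
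$$\theta:=8T^3/d+8TD/d^2\le1/4.$$
*For every sample there is a random matrix $A$, with $A^\top A\prec I$ almost surely, such that for every class $c$,*
$$(1-\theta)\,d\;\mathbb E\,\Gamma(A^\top A)\le D,\qquad \frac1n\sum_i\mathbb E\big|p_{W,c}(Ux_i)-p_{W,c}(Ax_i)\big|\le\frac2{\sigma\sqrt T}.$$

To prove it, we reveal noisy copies of $U$ until one more copy barely changes its conditional mean $\bar U$. A smoothed classifier sees its input only through noise, so it cannot then distinguish $Ux$ from $\bar Ux$. We take $A$ to be $\bar U$ restricted to its leading directions. On those directions the noisy copies carry little information, so the cost $d\,\Gamma(A^\top A)$ must have been paid by $W$. Concavity of $\mathrm{KL}^{-1}$ then replaces the random $A$ by a single matrix.

### 3.3 Certificates With An Exact Verifier

Let $\ell_{\mathrm{adv}}(x,y,h)$ be $0$ if $h=y$ on the open ball of radius $R$ around $x$, and $1$ otherwise. A smoothed network is itself an architecture, and smoothing preserves isotropy. Lower bounds for $\ell_{\mathrm{adv}}$ therefore apply to every sound verifier, including smoothing at noise levels that vanish with $d$.

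For a subspace $E$, put
$$\rho_E(x,x')^2=\|P_E(x-x')\|^2+\big(\mathrm{dist}(x,E)-\mathrm{dist}(x',E)\big)^2.$$

**Definition 3** (Robust Dimension)**.** Consider random subspaces $E$ whose possible values are nested. Let $\Delta(S,R,\varepsilon)$ be the minimum of $\mathbb E\dim E$ subject to the following condition: after deleting at most $\varepsilon n$ examples, all remaining pairs with $y_i\ne y_j$ satisfy $\mathbb E\rho_E(x_i,x_j)^2\ge4R^2$.

The minimum is attained by compactness, and is $\infty$ if the condition cannot be met. With $M=\mathbb EP_E$, the objective is $\operatorname{tr}M$, and the first term of $\mathbb E\rho_E^2$ is $\|M^{1/2}(x-x')\|^2$. The second term has no counterpart in Theorem 1.

**Theorem 2.** *Let $R,\eta\in(0,\frac12]$, $\varepsilon\ge0$ and $\kappa=2-2/K$. For every sample $S$:*

*(a) If $dR^2\ge10^4/\eta^3$, then every isotropic prior and every posterior with $\widehat L(Q,S,\ell_{\mathrm{adv}})\le\varepsilon$ satisfy*
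$$\mathrm{KL}(Q\|Q^0)\ge\frac{\eta^3\,d}{14000\,\lceil\log_2(1/R)\rceil}\ \Delta\Big(S,(1-\eta)R,\frac{\kappa\varepsilon}{1-\eta}\Big).$$

*(b) If $\Delta(S,(1+\eta)R,\varepsilon)<\infty$, then some architecture has an isotropic Gaussian prior and a Gaussian posterior with $\widehat L(Q,S,\ell_{\mathrm{adv}})\le\varepsilon+\eta$ and*
$$\mathrm{KL}(Q\|Q^0)\le\frac C{\eta^2}\Big(d+\frac{\ln(2n/\eta)}{R^2}\Big)\ln\Big(\frac{20}{\eta R}\Big)\ \Delta\big(S,(1+\eta)R,\varepsilon\big),$$
*where $C$ is an absolute constant.*

Once $dR^2\gtrsim\ln n$, the smallest KL divergence is thus $d\Delta$, up to logarithms of $1/R$ and the stated slack. For binary labels $\kappa=1$. With more classes the error changes by a further factor below two.

The architecture in (b) depends on the labels and the Gram matrix of $S$. It shows that (a) is nearly tight, but unlike Theorem 1(b) it does not supply a data-free prior.

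**Comparison To Related Work** Table 1 compares scopes. The earlier results measure different resources, so they are not formally special cases of ours.

| Result | Data | Quantity | Precision |
|---|---|---|---|
| Ghazi et al. (2021) | worst-case halfspaces | private sample size | order of growth |
| Bubeck and Sellke (2021); von Berg et al. (2026) | isoperimetric, noisy labels | parameters | order of growth |
| Kim et al. (2025) | worst-case separated | parameters | polynomial gap in general |
| Theorem 1 | every sample | value of the certificate | additive $o(1)$ |
| Theorem 2 | every sample | KL divergence | logarithmic factors |

Table 1: Results on the cost of robustness.

## 4 CONSEQUENCES

### 4.1 Zero Training Loss Leads To A Convex Program

Certified balls with different labels are disjoint. Hence $\mathrm{Opt}_R(M^{1/2}S)=0$ requires
$$(x_i-x_j)^\top M(x_i-x_j)\ge4R^2\quad\text{whenever }y_i\ne y_j.\tag{1}$$
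Minimizing $\Gamma$ subject to (1) is a convex program. Conversely, if $M$ has rank $k$, then (1) at radius $R+\sigma\sqrt k$ suffices. Indeed, by Gaussian isoperimetry, the nearest-neighbor rule on the range of $M$ then has $p_y\ge\Phi(R/\sigma)$.

Suppose half of the sample equals $(u,1)$ and half equals $(v,2)$, with $\|u-v\|=2\gamma>2R$. Here (1) is also sufficient, by using a halfspace. If (1) fails, the best error is $1/2$. Therefore
$$B_R(S)=\min\Big\{\tfrac12,\ 1-\big(1-R^2/\gamma^2\big)^{d/2n}\Big\}.\tag{2}$$
Asymptotically, no network is certified to beat a constant prediction until $n$ exceeds $\frac d2\log_2\frac1{1-R^2/\gamma^2}$.

### 4.2 Smoothing Can Increase The Cost From Zero To Order $d$

Take $\|u\|=1$, $v=0$ and $R<1/2$ above. The classifier that thresholds $\|x\|$ at $1/2$ is rotation invariant, so an exact verifier obtains zero loss at zero KL divergence. Smoothing at a fixed noise level is subject to (2). Since a smoothed network is itself an architecture, smoothing never lowers the optimal cost. Its benefit for the networks of Mustafa et al. (2024) is compatible with this, because their architectures are fixed.

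### 4.3 A Law Of Robustness Holds For Every Sample

Suppose a finite family $\mathcal H$ contains, for half of all $U$, a classifier with adversarial error at most $\varepsilon$ on $US$. Give the classifiers $h(U\,\cdot)$ the uniform prior on $\mathcal H\times O(d)$, and condition on success. This costs at most $\ln(2|\mathcal H|)$ nats, so Theorem 2(a) bounds $\ln(2|\mathcal H|)$ from below.

For example, take $n\le d$ orthonormal inputs in two equal classes. Then $\rho_E(x_i,x_j)^2\le3\|P_Ex_i\|^2+3\|P_Ex_j\|^2$. Summing over at least $n/4$ disjoint surviving pairs gives $\Delta(S,R,\frac14)\ge nR^2/3$. This recovers, in bits and up to a logarithm, the $ndR^2$ scaling of earlier laws of robustness.

### 4.4 Learning The Prior Removes The Cost

A routine kernel argument shows that the dimension dependence in Theorem 1 does not come from overfitting.

**Proposition 2.** *Let $S$ be drawn i.i.d. from a distribution $P$, and let $0<\eta<R$. With probability $1-\delta$, every Borel classifier $h$ satisfies*
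$$\mathbb E_P\,\tilde\ell_{R-\eta}(x,y,h)\le\frac1n\sum_i\tilde\ell_R(x_i,y_i,h)+\frac{C(K,\sigma,R,\eta,\delta)}{\sqrt n}.$$

Consider minimizing the robust loss on $\lceil\sqrt n\rceil$ examples, using the minimizer as both prior and posterior, and certifying on the rest. By Proposition 2, this approaches the best certified population risk in any dimension, up to the slack in radius. Theorem 1 thus measures what is lost by not learning the prior.

### 4.5 Limitations

Theorem 1 fixes $\sigma$ relative to the input norm, and the constants in Theorem 2 are large. We make no numerical claim about MNIST or CIFAR-10. We do not know whether the logarithmic gap in Theorem 2 can be narrowed.

## A MISSING PROOFS

### A.1 Three Lemmas

**Lemma 1.** *Let $Q^0$ be isotropic and let $Q$ be a posterior. There is a pair $(W,U)$, with $U$ Haar distributed, such that $WU\sim Q$ and $\mathsf I(W;U)\le\mathrm{KL}(Q\|Q^0)$. For both $\tilde\ell_R$ and $\ell_{\mathrm{adv}}$, the expected loss of $h(W;\cdot)$ on $US$ equals that of $Q$ on $S$.*

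*Proof.* Draw $W'\sim Q$ independently of $U$, and set $W=W'U^{-1}$. By invariance, the law of $W$ given $U$ has divergence $\mathrm{KL}(Q\|Q^0)$ from $Q^0$. Mutual information is at most the mean divergence from any fixed measure. The last claim holds because balls and Gaussian noise are rotation invariant. □

**Lemma 2.** *For $0<R'<R$ there is $\zeta=\zeta(K,\sigma,R,R')>0$ such that every probability vector within $\ell_\infty$-distance $\zeta$ of $\mathcal C_{R,y}$ lies in $\mathcal C_{R',y}$.*

*Proof.* On the compact set $\mathcal C_{R,y}$ we have $p_y\ge1/K$, so $p_c<1$ for $c\ne y$. If $p_c>0$, then $p_y\ge\psi_R(p_c)>\psi_{R'}(p_c)$. If $p_c=0$, then $p_y>0=\psi_{R'}(p_c)$. The claim follows from compactness and the continuity of $\psi_{R'}$ on $[0,1]$. □

**Lemma 3.** *Let $V$ be a uniformly random $d\times r$ matrix with orthonormal columns, where $r<d$. For any random element $Z$, the matrix $\bar V=\mathbb E[V\mid Z]$ satisfies $\mathsf I(V;Z)\ge(d-r)\,\mathbb E\,\Gamma(\bar V^\top\bar V)$.*

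*Proof.* Let $t$ be one coordinate of a uniform unit vector in $\mathbb R^k$, $k\ge2$, and put $\Lambda_k(\lambda)=\ln\mathbb Ee^{\lambda t}$. Under the tilted density, proportional to $(1-t^2)^{(k-3)/2}e^{\lambda t}$, the mean $m=\Lambda_k'(\lambda)$ increases from $0$ to $1$ on $\lambda\ge0$. Integrating the derivative of $(1-t^2)^{(k-1)/2}e^{\lambda t}$ over $[-1,1]$ gives
$$(k-1)m=\lambda\,\mathbb E_\lambda(1-t^2)\le\lambda(1-m^2).$$
Consequently, for $s\in[0,1]$,
$$\sup_{\lambda\ge0}\big(\lambda s-\Lambda_k(\lambda)\big)=\int_0^s(\Lambda_k')^{-1}(m)\,dm\ge-\frac{k-1}2\ln(1-s^2).\tag{3}$$

Fix a value of $Z$, and take a singular value decomposition $\bar V=\sum_js_jv_je_j^\top$. Under the uniform law and given $Ve_1,\dots,Ve_{j-1}$, the variable $\langle v_j,Ve_j\rangle$ is distributed as $t$, with $k=d-j+1$, times a factor in $[0,1]$. Hence, for $\lambda_j\ge0$,
$$\ln\mathbb E_{\rm unif}\exp\sum_j\lambda_j\langle v_j,Ve_j\rangle\le\sum_j\Lambda_{d-j+1}(\lambda_j).$$
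By (B3) and (3), the conditional law of $V$ has divergence at least $-\frac{d-r}2\sum_j\ln(1-s_j^2)$ from the uniform law. Average over $Z$. □

### A.2 Proof Of Proposition 1

Put $a=T^{-1/2}\le\sigma/2$. The proof has four steps.

**Step 1: revealing noisy copies.** Let $Y_j=U+aG_j$ for $j\in[T]$, where the $G_j$ are independent standard Gaussian matrices, independent of $(W,U)$. Let $\bar U_j=\mathbb E[U\mid W,Y_1,\dots,Y_j]$. For each $i$, the martingale $\bar U_jx_i$ stays in the unit ball, so its expected squared increments sum to at most one. Some $0\le j<T$ therefore satisfies
$$\frac1n\sum_i\mathbb E\|(\bar U_{j+1}-\bar U_j)x_i\|^2\le a^2.\tag{4}$$
Fix this $j$. Write $Y=(Y_1,\dots,Y_j)$, $Z=(W,Y)$ and $\bar U=\bar U_j$.

**Step 2: replacing $U$ by $\bar U$.** Fix a sample point $x$ and a class $c$, and write $p=p_{W,c}$. Let $q$ be the same class probability at noise level $\sqrt{\sigma^2-a^2}$. Then $p(z)=\mathbb E_gq(z+ag)$. By (B2), both $p$ and $q$ are $\frac1{2\sigma}$-Lipschitz. Define
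$$f(z)=|q(z)-p(\bar Ux)|,\qquad z_\lambda=\bar Ux+\lambda(U-\bar U)x+ag,\qquad \varphi(\lambda)=\mathbb Ef(z_\lambda),$$
with $g$ standard Gaussian and independent of $(Z,U)$. The function $f$ is determined by $Z$ and is $\frac1{2\sigma}$-Lipschitz. The Gaussian Poincaré inequality gives $\varphi(0)\le a/(2\sigma)$. Jensen's inequality gives $\varphi(1)\ge\mathbb E|p(Ux)-p(\bar Ux)|$.

Because of the Gaussian convolution, $\varphi$ is differentiable, with
$$\varphi'(\lambda)=\mathbb E\langle\nabla f(z_\lambda),(U-\bar U)x\rangle.$$
For fixed $\lambda\in[0,1]$, we may realize $g$ as $\lambda G_{j+1}x+\sqrt{1-\lambda^2\|x\|^2}\,g'$, with a fresh standard Gaussian $g'$. Then
$$z_\lambda=(1-\lambda)\bar Ux+\lambda Y_{j+1}x+a\sqrt{1-\lambda^2\|x\|^2}\,g'$$
is a function of $(Z,Y_{j+1},g')$. Conditioning on these variables replaces $U$ by $\bar U_{j+1}$ in the second factor, so
$$\varphi'(\lambda)\le\frac1{2\sigma}\,\mathbb E\|(\bar U_{j+1}-\bar U_j)x\|.$$
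Integrating over $\lambda$ and using (4), we obtain
$$\frac1n\sum_i\mathbb E|p(Ux_i)-p(\bar Ux_i)|\le a/\sigma.$$

**Step 3: truncation.** Let $E$ be the span of the eigenvectors of $\mathbb E[\bar U^\top\bar U]$ with eigenvalue above $a^2$. This subspace is deterministic. Set $A=\bar UP_E$. Then $\mathbb E\|(\bar U-A)x_i\|^2\le a^2$, so replacing $\bar U$ by $A$ adds at most $a/(2\sigma)$ to the error. This proves the second inequality of the proposition.

**Step 4: the cost of $A$.** Let $F\subseteq E$ have dimension $r\le d/2$. Any two isometric embeddings $u,u'$ of $F$ satisfy $u'=Ou$ for an orthogonal $O$ that fixes $(uF+u'F)^\perp$ pointwise. In particular, $\|O-I\|_{\rm Fr}^2\le8r$.

The pair $(U,OU)$ couples the Haar measures conditioned on $U|_F=u$ and on $U|_F=u'$. By joint convexity of the divergence, the corresponding laws of $Y$ have divergence at most $8rj/(2a^2)\le4rT^2$. Averaging over independent $u,u'$ and using convexity again gives $\mathsf I(UP_F;Y)\le4rT^2$.

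Since $W$ and $Y$ are independent given $U$, we also have
$$\mathsf I(UP_F;W\mid Y)\le\mathsf I(U;W\mid Y)\le D.$$
Put $\gamma_F=\mathbb E\,\Gamma(P_F\bar U^\top\bar UP_F)$. Lemma 3 yields $(d-r)\gamma_F\le D+4rT^2$. Moreover, $\Gamma(M)\ge\frac12\operatorname{tr}M$ and $F\subseteq E$ give $\gamma_F\ge r/(2T)$. Hence
$$(d-r-8T^3)\,\gamma_F\le D.\tag{5}$$

The first factor is at least $d/4$, so $r\le8TD/d$. The hypothesis on $\theta$ ensures $\lfloor8TD/d\rfloor+1\le d/2$. Thus $E$ has no subspace of that dimension, and $\dim E\le8TD/d$. Taking $F=E$ in (5) gives $(1-\theta)d\,\gamma_E\le D$. In particular, $A^\top A\prec I$ almost surely. □

### A.3 Proof Of Theorem 1

By (B1), choose $\beta>0$ so that changing each argument of $\mathrm{KL}^{-1}$ by at most $\beta$ changes its value by at most $\eta/2$. Note that $d\ge n_0/\alpha$ is as large as we wish.

**Part (a).** Let $D=\mathrm{KL}(Q\|Q^0)$. If $D\ge n\ln(1/\eta)$, the certificate is at least $1-\eta$ and we are done. Otherwise $D\le\alpha d\ln(1/\eta)$.

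Take $(W,U)$ from Lemma 1, and $\zeta$ from Lemma 2 for the radii $R-\eta<R$. Fix $T\ge4/\sigma^2$ with $2K/(\sigma\zeta\sqrt T)\le\beta$. Then $\theta\to0$ uniformly as $n_0\to\infty$. For large $n_0$, Proposition 1 gives $A$ with
$$\frac dn\,\mathbb E\,\Gamma(A^\top A)\le\frac Dn+\beta.$$

Let $L'$ be the mean of $\tilde\ell_{R-\eta}$ for $h(W;\cdot)$ on $AS$. Markov's inequality, a union bound over classes and Lemma 2 give $\mathbb EL'\le\widehat L(Q,S,\tilde\ell_R)+\beta$.

Write $A=OM^{1/2}$, with $O$ orthogonal and $M=A^\top A$. The classifier $h(W;O\,\cdot)$ has loss $L'$ on $M^{1/2}S$, so $L'\ge\mathrm{Opt}_{R-\eta}(M^{1/2}S)$. By monotonicity and concavity of $\mathrm{KL}^{-1}$,
$$B_{R-\eta}(S)\le\mathbb E\,\mathrm{KL}^{-1}\big(L',\tfrac dn\Gamma(M)\big)\le\mathrm{KL}^{-1}\big(\mathbb EL',\tfrac dn\mathbb E\Gamma(M)\big)\le\mathrm{Cert}_R(Q,Q^0,S)+\eta/2.$$

**Part (b).** Take $\zeta$ from Lemma 2 for the radii $R<R+\eta$. Fix $k$ with
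$$\frac1{2\sigma}\sqrt{2\alpha\ln(2/\eta)/k}\le\zeta/3.$$
As $h'$ ranges over classifiers on $\mathbb R^k$, the functions $p_{h'}$ are bounded and uniformly Lipschitz. By the Arzelà-Ascoli theorem, there are $h_1,\dots,h_N$ whose probability functions form a $\zeta/3$-net in the supremum norm on the unit ball. Neither $k$ nor $N$ depends on $d$, $n$ or $S$.

The architecture is $x\mapsto h_t(W_1x)$, with $t\in[N]$ and $W_1\in\mathbb R^{k\times d}$. Under the prior, $t$ is uniform and the entries of $W_1$ are $\mathcal N(0,1/d)$, all independently.

Now let $S$ be given. We may assume $B_{R+\eta}(S)<1-\eta$. Choose $M$ whose objective in Definition 2 is at most $B_{R+\eta}(S)+\eta/2$. Since $\mathrm{KL}^{-1}(q,c)\ge1-e^{-c}$,
$$\operatorname{tr}M\le2\Gamma(M)\le2\alpha\ln(2/\eta).$$
Let $m_1\ge m_2\ge\cdots$ be its eigenvalues, with eigenvectors $e_i$. Let $B\in\mathbb R^{k\times d}$ have rows $\sqrt{m_i}\,e_i^\top$ for $i<k$ and last row zero. Put $M'=B^\top B$.

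Let $h$ attain $\mathrm{Opt}_{R+\eta}(M^{1/2}S)$. Since $m_k\le\operatorname{tr}M/k$, for $\|x\|\le1$ we have
$$\|p_h(M^{1/2}x)-p_h(M'^{1/2}x)\|_\infty\le\zeta/3.$$
Choose a Borel map $\Psi$ that sends $\mathcal N(0,\sigma^2)$ to the Gaussian law $\mathcal N(0,\sigma^2I)$ on $\mathrm{span}(e_k,\dots,e_d)$. The classifier $h'(z)=h\big(\sum_{i<k}z_ie_i+\Psi(z_k)\big)$ satisfies $p_{h'}(Bx)=p_h(M'^{1/2}x)$. Choose $h_t$ from the net for $h'$.

The posterior fixes this $t$ and sets
$$W_1=B+(I_k-BB^\top)^{1/2}G/\sqrt d,$$
with $G$ standard Gaussian. Row $i<k$ contributes $\frac12[d(1-m_i)+dm_i-d-d\ln(1-m_i)]$ to the divergence, and row $k$ contributes zero. Therefore
$$\mathrm{KL}(Q\|Q^0)=d\,\Gamma(M')+\ln N\le d\,\Gamma(M)+\ln N.$$

Both $\mathbb E\|(W_1-B)x\|^2$ and $\mathbb E\|W_1W_1^\top-I_k\|_{\rm Fr}^2$ are $O(k^2/d)$, uniformly in $M$ and $\|x\|\le1$. Under smoothing, the input of $h_t$ has law $\mathcal N(W_1x,\sigma^2W_1W_1^\top)$. For large $d$ and each $x$, with probability at least $1-\beta$ this law is within total variation $\zeta/3$ of $\mathcal N(Bx,\sigma^2I_k)$. In that event, the network's class probabilities at $x$ are within $\zeta$ of $p_h(M^{1/2}x)$. Lemma 2 gives
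$$\widehat L(Q,S,\tilde\ell_R)\le\mathrm{Opt}_{R+\eta}(M^{1/2}S)+\beta.$$
Finally, $\ln(2N\sqrt n/\delta)\le\beta n$ for large $n$. The choice of $\beta$ completes the proof of (b).

**Part (c).** Put $b=B_{R-\eta}(S)-\eta$. Suppose the set of $U$ with certificate below $b$ has measure above $e^{-\beta n/2}$. For large $n$, it has a subset $\mathcal U$ of measure at least $e^{-\beta n}$ on which the empirical loss lies in one interval $[q,q+\beta]$.

Let $\bar c$ be the mean over $\mathcal U$ of the second argument of the certificate. Some $U\in\mathcal U$ has second argument at least $\bar c$, so $\mathrm{KL}^{-1}(q,\bar c)<b$.

Consider the architecture $x\mapsto h(W;Vx)$ with the prior $Q^0\otimes\mathrm{Haar}$ on $(W,V)$. This prior is isotropic. Define a posterior by drawing $V$ uniformly from $\mathcal U$ and then $W\sim Q_V$. On $S$, its empirical loss is at most $q+\beta$. By the chain rule, its second argument is at most $\bar c+\beta$. Its certificate is therefore below
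$$b+\eta/2\le B_{R-\eta/2}(S)-\eta/2.$$
This contradicts (a) applied with $\eta/2$. □

### A.4 Proof Of Theorem 2(a)

Let $D=\mathrm{KL}(Q\|Q^0)<\infty$, and take $(W,U)$ from Lemma 1. Put
$$J=\lceil\log_2(1/R)\rceil,\qquad\beta=\eta^{3/2}/50,\qquad\tau_j=\beta^24^{-j}d\quad(0\le j\le J).$$
The hypothesis on $dR^2$ gives $\tau_j\ge1$ and $d\ge8$.

**Step 1: a chain of subspaces.** The function $H(F)=\mathsf I(W;UP_F)$ is monotone and lies in $[0,D]$. Start from $\{0\}$ and run stages $j=0,\dots,J$. In stage $j$, keep enlarging the current subspace by at most two dimensions whenever this can increase $H$ by more than $\tau_j$. Call the result $F_j$, and let $r_j=\dim F_j$, with $r_{-1}=0$. Then $\sum_j\tau_j(r_j-r_{j-1})\le2D$, and hence
$$\sum_{j=0}^J4^{-j}r_j\le\frac{8D}{3\beta^2d}.$$

Set $E_j=F_j$ if $r_j\le d/2$, and $E_j=\mathbb R^d$ otherwise. Also set $E_{J+1}=\mathbb R^d$. Let $E$ equal $E_j$ with probability $\min(j^2,J)4^{-j}$ for $1\le j\le J$, and $E_0$ otherwise. This is well defined because $\sum_{j\ge1}j^24^{-j}=20/27$. Since $\dim E_j\le2r_j$,
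$$\mathbb E\dim E\le\frac{16JD}{3\beta^2d}\le\frac{14000\,JD}{\eta^3d}.\tag{6}$$

**Step 2: increments.** Let $f$ be a $1$-Lipschitz function determined by $W$. We claim that, for $j\le J$ and fixed $u,v$ with $\rho_{E_j}(u,v)=0$,
$$\|f(Uu)-f(Uv)\|_{L^2}\le5\beta2^{-j}\|u-v\|.\tag{7}$$
We may assume $u\ne v$, so that $E_j=F_j$ and $r_j\le d/2$. Put $w=(u+v)/2$ and $b=(u-v)/2$. The points $u,v$ have equal norms and equal projections on $E_j$. Thus $b$ is orthogonal to $F'=E_j+\mathbb Rw$.

Given $UP_{F'}$, the vector $Ub$ is uniform on a sphere in a space of dimension $k\ge d/2-1$. If we also condition on $W$, its mean divergence from that uniform law is
$$H(F'+\mathbb Rb)-H(F')\le H(F'+\mathbb Rb)-H(F_j)\le\tau_j.$$
As a function of the direction of $Ub$, the difference $X=f(Uw+Ub)-f(Uw-Ub)$ is odd and $\|u-v\|$-Lipschitz. Applying (B3) and (B4) conditionally gives
$$\mathbb EX^2\le\frac{4\|u-v\|^2}{k-1}\Big(\tau_j+\frac{\ln2}2\Big)\le\frac{25\,\tau_j}d\|u-v\|^2,$$
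which is (7).

**Step 3: close pairs are rarely both robust.** Say that two examples $(x,y),(x',y')$ *conflict* if $y\ne y'$ and
$$\rho:=\big(\mathbb E\rho_E(x,x')^2\big)^{1/2}<2(1-\eta)R.$$
For such a pair, let $x^{(j)}$ be a point nearest to $x'$ in the set $\{u:\rho_{E_j}(u,x)=0\}$. Then $\|x^{(j)}-x'\|=\rho_j:=\rho_{E_j}(x,x')$ and $x^{(J+1)}=x$. These sets decrease with $j$. Hence $\rho_j$ is nondecreasing, $\rho_0\le\rho$, and
$$\rho_{E_j}(x^{(j)},x^{(j+1)})=0,\qquad\|x^{(j)}-x^{(j+1)}\|\le2\rho_{j+1}.$$
By the Cauchy-Schwarz inequality,
$$\sum_{j=1}^J2^{-j}\rho_j\le\rho\Big(\sum_{j=1}^J\frac1{\min(j^2,J)}\Big)^{1/2}\le2\rho.$$
Summing (7), and using $\rho_{J+1}\le2$ and $2^{-J}\le R$, we get
$$\|f(Ux)-f(Ux^{(0)})\|_{L^2}\le20\beta\sum_{j=1}^{J+1}2^{-j}\rho_j\le100\beta R.$$

Take $f$ to be the signed distance to the boundary of $\{z:h(W;z)=y\}$, positive inside and clipped to $[-R,R]$. If $h(W;\cdot)$ is robustly correct at both $Ux$ and $Ux'$, then $f(Ux)-f(Ux')=2R$. Since $f(Ux^{(0)})-f(Ux')\le\rho_0$, this forces $f(Ux)-f(Ux^{(0)})>2\eta R$. By Chebyshev's inequality, this has probability at most $(50\beta/\eta)^2=\eta$.

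**Step 4: rounding.** Let $e_i$ be the probability of an adversarial error on example $i$, divided by $1-\eta$. The mean of the $e_i$ is at most $\varepsilon/(1-\eta)$. By Step 3, conflicting pairs satisfy $e_i+e_{i'}\ge1$.

Choose a class uniformly, and choose $t$ uniformly in $(0,\frac12)$. Delete the examples of that class with $e_i\ge1-t$, and all other examples with $e_i\ge t$. No conflicting pair survives.

If $e_i\le\frac12$, example $i$ is deleted with probability $\kappa e_i$. Otherwise it is deleted with probability at most $1-\frac1K+\frac{2e_i-1}K\le\kappa e_i$. Some outcome therefore deletes at most $\kappa\varepsilon n/(1-\eta)$ examples. So $E$ is feasible in Definition 3, and (6) proves the claim. □

### A.5 Proof Of Theorem 2(b)

Let $E$ attain $\Delta=\Delta(S,(1+\eta)R,\varepsilon)$. Below, $i$ and $j$ range over the examples that are not deleted. Put
$$\nu=\eta/20,\qquad b=\nu R,\qquad m=\big\lceil C_0\,\eta^{-2}\big(d+R^{-2}\ln(2n/\eta)\big)\big\rceil,$$
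with $C_0$ a large absolute constant.

**Step 1: the first layer.** The prior on $W\in\mathbb R^{m\times d}$ is standard Gaussian. Independently for $t\in[m]$, draw a copy $F_t$ of $E$ and then $a_t\sim\mathcal N(0,P_{F_t})$. Given these draws, the posterior has independent rows
$$w_t\sim\mathcal N\big(\sqrt{1-b^2}\,a_t,\ b^2P_{F_t}+P_{F_t^\perp}\big).$$
Averaged over the draws, its divergence from the prior is $m\Delta\ln(1/b)$, and $W$ is standard Gaussian.

Under the posterior, the coordinates of $Wx_i$ are independent with laws $\mathcal N(\mu_{it},s_{it}^2)$, where
$$\mu_{it}=\sqrt{1-b^2}\,\langle a_t,x_i\rangle,\qquad s_{it}^2=b^2\|P_{F_t}x_i\|^2+\mathrm{dist}(x_i,F_t)^2\le1.$$
For $y_i\ne y_j$, put $X_t=(\mu_{it}-\mu_{jt})^2+(s_{it}-s_{jt})^2$ and $L_{ij}^2=\sum_tX_t$. Since $0\le s_{it}-\mathrm{dist}(x_i,F_t)\le b$, the triangle inequality gives
$$(\mathbb EX_t)^{1/2}\ge2(1+\eta)R-3b\ge2R(1+18\nu).$$
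Also, $\mathbb E[X_t\mid F_t]\le5$ and $\mathbb E[X_t^2\mid F_t]\le3\,\mathbb E[X_t\mid F_t]^2$, so $\mathbb EX_t^2\le15\,\mathbb EX_t$.

By (B5), Markov's inequality and a union bound, each of the following holds with probability at least $3/4$ over the draws:

- $\mathrm{KL}(Q\|Q^0)\le4m\Delta\ln(1/b)$;
- $L_{ij}\ge2R(1+18\nu)\sqrt{(1-\nu)m}$ whenever $y_i\ne y_j$;
- $Q\big(\|W\|>(1+\nu)\sqrt m\big)\le\eta/2$.

Fix draws satisfying all three.

**Step 2: separated typical sets.** For $g\in\mathbb R^m$, define
$$Z_{ij}(g)=\sum_ts_{it}\big[2(\mu_{it}-\mu_{jt})g_t+(s_{it}-s_{jt})(g_t^2-1)\big].$$
Let $\mathcal T_i$ consist of the vectors $(\mu_{it}+s_{it}g_t)_t$ for which $Z_{ij}(g)\ge-\nu L_{ij}^2$ whenever $y_j\ne y_i$. By (B5), for an absolute constant $c>0$,
$$Q(Wx_i\notin\mathcal T_i)\le2n\,e^{-c\nu^2mR^2}\le\eta/2.$$

For real $g,g'$ and $s,s'\ge0$,
$$(sg-s'g')^2-(s-s')(sg^2-s'g'^2)=ss'(g-g')^2\ge0.$$
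Let $y_i\ne y_j$, and let $z\in\mathcal T_i$ and $z'\in\mathcal T_j$ come from vectors $g$ and $g'$. Applying the last inequality in each coordinate gives
$$\|z-z'\|^2\ge L_{ij}^2+Z_{ij}(g)+Z_{ji}(g')\ge(1-2\nu)L_{ij}^2\ge4R^2(1+\nu)^2m.$$

**Step 3: the classifier.** Let $h(W;x)$ be the label of the set $\mathcal T_i$ nearest to $Wx$, with ties broken by index. If $Wx_i\in\mathcal T_i$ and $\|W\|\le(1+\nu)\sqrt m$, Step 2 shows that $h(W;\cdot)=y_i$ on the open ball of radius $R$ around $x_i$. Each retained example thus has expected adversarial loss at most $\eta$. Together with the first item of Step 1, this proves the claim. The same architecture and prior serve every rotation of $S$, by rotating the posterior. □

### A.6 Proof Of Proposition 2

In $L^2(\mathcal N(0,I))$ we have $p_{h,c}(x)=\langle\mathbb I(h(\sigma\,\cdot)=c),\phi_x\rangle$, where
$$\phi_x(g)=\exp\big(\langle x,g\rangle/\sigma-\|x\|^2/(2\sigma^2)\big).$$
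The two factors have norms at most $1$ and $e^{1/(2\sigma^2)}$. For each $c$, the class of all functions $p_{h,c}$ therefore has Rademacher complexity at most $e^{1/(2\sigma^2)}/\sqrt n$.

With $\zeta$ from Lemma 2, the loss $\min\{1,\mathrm{dist}_\infty(p_h(x),\mathcal C_{R,y})/\zeta\}$ lies between $\tilde\ell_{R-\eta}$ and $\tilde\ell_R$, and is $1/\zeta$-Lipschitz in $p_h(x)$. By vector contraction (Maurer, 2016), its Rademacher complexity is at most $\sqrt2Ke^{1/(2\sigma^2)}/(\zeta\sqrt n)$. The standard Rademacher bound for losses in $[0,1]$ finishes the proof. □

## B BACKGROUND RESULTS

**(B1)** The function $\mathrm{KL}^{-1}$ is nondecreasing in both arguments and continuous, and $\mathrm{KL}^{-1}(q,c)\ge\mathrm{KL}^{-1}(0,c)=1-e^{-c}$. It is therefore uniformly continuous on $[0,1]\times[0,\infty)$. It is jointly concave because the set $\{(q,c,p):\mathrm{KL}(q,p)\le c\}$ is convex.

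**(B2)** (Cohen et al., 2019; Salman et al., 2019.) Each $p_{h,c}$ is $1/(\sigma\sqrt{2\pi})$-Lipschitz. If $\tilde\ell_R(x,y,h)=0$, the smoothed classifier predicts $y$ on the open ball of radius $R$ around $x$.

**(B3)** (Donsker-Varadhan.) For bounded $F$, we have $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^F$.

**(B4)** (Ledoux, 2001.) If $F$ is $L$-Lipschitz with mean zero on the unit sphere of $\mathbb R^k$, $k\ge3$, then $\mathbb Ee^{\lambda F}\le e^{\lambda^2L^2/(2(k-1))}$ for all real $\lambda$. Averaging over a Gaussian $\lambda$ gives $\mathbb Ee^{(k-1)F^2/(4L^2)}\le\sqrt2$.

**(B5)** (Boucheron et al., 2013; Vershynin, 2018.) Let $s>0$.

- Independent $X_t\ge0$ satisfy $\Pr\big(\sum_t(X_t-\mathbb EX_t)\le-s\big)\le\exp\big(-s^2/(2\sum_t\mathbb EX_t^2)\big)$.
- A standard Gaussian $m\times d$ matrix satisfies $\Pr(\|W\|>\sqrt m+\sqrt d+s)\le e^{-s^2/2}$.
- For a standard Gaussian vector $g$ and an absolute constant $c>0$,
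$$\Pr\Big(\sum_t\big[u_tg_t+v_t(g_t^2-1)\big]<-s\Big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\|u\|^2+\|v\|^2},\frac s{\|v\|_\infty}\Big\}\Big).$$
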